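# The Time Complexity of Exact EXP3

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that playing with the distribution of anytime EXP3 on $K$ arms takes $\Omega(K)$ expected time per round for every algorithm whose memory is sublinear in the horizon. If the learning rate changes once every $B\le K$ rounds, the optimal time is $\Theta(K/B)$, and we attain it in the worst case with one random number per round.

## 1 Introduction

Sato and Ito [1] showed that EXP3 [2] with a fixed learning rate can be run exactly in $O(1)$ expected time per round, a possibility also noted by Chewi et al. [3]. For the standard anytime version, whose rate changes in every round, both papers gain speed by changing the algorithm. Chewi et al. estimate the normalizing constant. Sato and Ito hold the rate fixed for $K$ rounds at a time.

It is not obvious that any change is necessary. A player only has to output arms, and an exact sample can often be drawn without computing its probability. Moreover, each round brings a single new number, so the size of the input gives no lower bound.

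First, we prove that a change is necessary, in the computational model of [1]. Consider any randomized algorithm whose arms have the distribution of anytime EXP3. Let $N_T$ count its calls to $\exp$ and $\ln$ in the first $T$ rounds, and let $S_T$ count the real numbers it then stores. There is an environment in which
$$\mathbb E[N_T]+(K-1)\,\mathbb E[S_T]\ \ge\ (K-1)T-18K^3 .$$
Thus each round costs either $K-1$ calls or a word of memory. This trade-off is tight, and with $O(K)$ memory the naive implementation makes the optimal number of calls up to a term independent of $T$. An $\Omega(K)$ bound holds in every oblivious environment with a density, and even if the algorithm only comes within total variation distance $0.99$ of EXP3. For algorithms that compute the inverse probability weighting (IPW) estimates, no restriction on memory is needed.

Next, we show that changing the rate every $B$ rounds costs $\Omega(K/B)$ time per round. Hence the delay of $K$ rounds in [1] is, up to a constant factor, the shortest that permits constant time.

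Finally, we match this bound in the worst case. The implementations in [1] offer either $O(\log K)$ worst-case time with one random number, or $O(1)$ expected time with several. The general dynamic samplers [4, 5] also sample in expected time. We obtain $O(1)$ worst-case time with one random number, and we remove the additive term $K\sqrt{\ln K}$ from the anytime regret bound of [1].

Studying exponentials through derivations goes back to Ax [6] and Risch [7], and counting real numbers by ranks of derivatives appears in Abelson [8]. Lower bounds with $\exp$ and $\ln$ gates were recently proved for evaluating transformers [9, 10]. Those bounds concern a prescribed real output, whereas our algorithms need only output a random index. The main new step, Proposition 3.6, charges a word of memory to each round whose exponentials were skipped.

Table 1 lists the results.

**Table 1.** Time per round for exact EXP3. The lower bounds are on expected amortized time with $o(T)$ memory. The new upper bounds use $O(K)$ memory and apply once $\eta_t\le 1/K$, the regime of the alias analysis in [1].

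| Learning rate changes | Sato and Ito [1] | This paper |
|---|---|---|
| Every round | $O(K)$ worst-case | $\Omega(K)$ |
| Every $B\le K$ rounds | not treated | $\Omega(K/B)$, and $O(K/B)$ worst-case |
| Every $K$ rounds, or never | $O(\log K)$ worst-case or $O(1)$ expected | $O(1)$ worst-case |

## 2 Background: Anytime EXP3 and Its Simulation

### 2.1 Problem Setting

There are $K\ge2$ arms. In round $t$, the adversary fixes $\ell_t\in[0,1]^K$. The player then picks an arm $a_t$ and sees only $\ell_{t,a_t}$. The pseudo-regret is $\bar R_T=\max_i\mathbb E\sum_{t\le T}(\ell_{t,a_t}-\ell_{t,i})$. Our upper bounds allow adaptive adversaries, and our lower bounds use oblivious ones.

### 2.2 The EXP3 Algorithm

Starting from $L_0=0\in\mathbb R^K$, EXP3 draws $a_t$ from $p_t$ and updates as follows:
$$p_{t,i}=\frac{\exp(-\eta_tL_{t-1,i})}{\sum_j\exp(-\eta_tL_{t-1,j})},\qquad L_t=L_{t-1}+\frac{\ell_{t,a_t}}{p_{t,a_t}}\,\mathbf e_{a_t}. \tag{1}$$
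For non-increasing rates, the standard analysis [11, Theorem 3.1] gives
$$\bar R_T\le\frac{\ln K}{\eta_T}+\frac K2\sum_{t\le T}\eta_t. \tag{2}$$
We consider rates of the form
$$\eta_t=\sqrt{\frac{\ln K}{K\tau(t)}},\qquad \tau(t)\in\{1,2,\dots\},\qquad \tau(t)\to\infty,\qquad\sum_t\frac1{\tau(t)}=\infty. \tag{3}$$
*Delay $B$* means $\tau(t)=B\lceil t/B\rceil$. Delay $1$ is standard anytime EXP3, and delay $K$ is the method of [1]. Form (3) also covers the convention that shifts the index of the rate by one round.

### 2.3 Computational Model

Each memory word holds a real number. The unit-time instructions are loading a real constant, $+,-,\times,\div$, square root, $\exp$, $\ln$, floor, comparison, indirect addressing, and drawing a uniform number from $[0,1)$. The program may depend on $K$ and on the rates. Every round must finish almost surely.

Memory is initially zero, and a past loss is available only if it was stored. Let $S_T$ be the number of nonzero words, including registers, at the end of round $T$. Let $N_T$ be the number of calls to $\exp$ and $\ln$ up to that point. The total running time is at least $N_T$.

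An algorithm is an *$\varepsilon$-simulator* if, for every fixed sequence of loss vectors, the law of its arms $(a_1,a_2,\dots)$ is within total variation distance $\varepsilon$ of their law under EXP3. It is *exact* if $\varepsilon=0$. Nothing is assumed about what a simulator computes internally.

## 3 A Lower Bound for Anytime EXP3

For a round $t$, let $\pi(t)$ be the last round $s<t$ for which $\eta_s/\eta_t$ is rational, or $1$ if there is none. Define
$$r_t=\min\bigl\{K-1,\ \#\{a_s:\pi(t)\le s<t\}\bigr\}.$$
We will see that $r_t$ is a lower bound on the number of new exponentials in round $t$.

**Assumption.** The rates satisfy (3). The losses are independent of the player's random numbers, and those of the first $T$ rounds have a joint density on $[0,1]^{KT}$. Independent uniform losses are an example.

**Theorem 3.1.**

1. *Every $\varepsilon$-simulator satisfies, with probability at least $1-\varepsilon$,*
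$$N_T+(K-1)S_T\ge\sum_{t\le T}r_t. \tag{4}$$
2. *For every $I\subseteq\{1,\dots,T\}$, it also satisfies*
$$\mathbb E[N_T+(K-1)S_T]\ge\sum_{t\in I}\bigl(\mathbb E_{\rm EXP3}[r_t]-\varepsilon(K-1)\bigr).$$
3. *An exact simulator that outputs $p_{t,a_t}$ or the IPW estimate in every round satisfies $N_T\ge\sum_{t\le T}r_t$ almost surely, whatever its memory.*

The proof has three steps. The memory must determine the differences between the coordinates of $L_T$. The recursion for $L_T$ involves many algebraically independent exponentials. Each round whose exponentials are missing from the computation forces one more word of memory.

### 3.1 Background: Analytic Functions and Derivations

A *derivation* of a field $E$ is an additive map $D:E\to E$ with $D(fg)=fDg+gDf$. We write $\operatorname{trdeg}$ for transcendence degree over $\mathbb R$. We use four standard facts.

- **(F1)** A real-analytic function on a connected open set that vanishes on a set of positive measure is identically zero [12].
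- **(F2)** Exponentials of distinct real linear forms are linearly independent over the polynomials. To see this, restrict to a generic line and compare growth rates.
- **(F3)** Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [13].
- **(F4)** In characteristic zero, a derivation of $E$ extends to $E(\rho)$. The extension is unique if $\rho$ is algebraic over $E$. If $\rho$ is transcendental, $D\rho$ may be prescribed arbitrarily [14, Chapter VIII, §5].

### 3.2 What the Memory Must Determine

The theorem concerns only the first $T$ rounds, so **we replace all later losses by zero**. For any player, define $L_T$ by applying (1) to its arms and observed losses. Let $F=(L_{T,i}-L_{T,j})_{i,j}$.

Put $v_n=\sum_{t=T+1}^n\eta_t^2$. Let $\mathcal G$ be the event that, for all $i,j$,
$$\lim_{n\to\infty}\frac K{v_n}\sum_{t=T+1}^n\eta_t\bigl(\mathbb I[a_t=j]-\mathbb I[a_t=i]\bigr)=L_{T,i}-L_{T,j}.$$
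On $\mathcal G$, the arms played after round $T$ determine $F$.

**Proposition 3.2.** *Under EXP3, $\mathcal G$ has probability one.*

*Proof.* Condition on the first $T$ rounds. The later arms are independent. The variable $Z_t=\mathbb I[a_t=j]-\mathbb I[a_t=i]$ has mean $\eta_t(L_{T,i}-L_{T,j})/K+O(\eta_t^2)$. Since $\eta_t\to0$ and $v_n\to\infty$, the displayed limit holds with $\mathbb EZ_t$ in place of $Z_t$.

Furthermore, $\eta_t^2/v_t^2\le1/v_{t-1}-1/v_t$ for $t\ge T+2$, so $\sum_t\eta_t^2/v_t^2<\infty$. Kolmogorov's strong law gives $v_n^{-1}\sum_{t=T+1}^n\eta_t(Z_t-\mathbb EZ_t)\to0$ almost surely. ∎

**Notation.** Fix the simulator's entire sequence of random numbers. Its run is then a function of the observed losses $y=(y_1,\dots,y_T)$. The *trace* of a run records the following data through round $T$:

- the instructions executed, the addresses accessed, and the arms played;
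- the results of all comparisons and floors, and which square roots had argument zero;
- the addresses that are nonzero at the end.

There are countably many traces. A trace determines $N_T$, $S_T$ and every $r_t$.

Fix a trace, and replace its floors and its square roots of zero by their recorded values. What remains is a straight-line program in $y$. Its values are analytic on the open set $O$ where all its denominators are nonzero and all arguments of logarithms and remaining square roots are positive. Let $G:O\to\mathbb R^{S_T}$ list the final memory words.

Let $A\subseteq O$ consist of those $y\in[0,1]^T$ whose run has this trace and satisfies $\mathcal G$. With the arms fixed, (1) makes $F$ an analytic function of $y\in\mathbb R^T$.

**Proposition 3.3.** *If $A$ has positive measure, there is an open ball $U\subseteq O$ such that $\ker dG\subseteq\ker dF$ at every point of $U$.*

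*Proof.* Suppose $y,y'\in A$ and $G(y)=G(y')$. The two runs leave round $T$ in the same state. They then receive the same random numbers and zero losses, so they play the same arms. By $\mathcal G$, we have $F(y)=F(y')$.

Take a ball in $O$ that meets $A$ in positive measure. By (F1), $dG$ has its maximal rank $k$ outside a closed null subset of the ball. By the constant rank theorem, the rest is covered by countably many analytic coordinate boxes, with coordinates $(u,z)\in\mathbb R^k\times\mathbb R^{T-k}$, in which $G$ depends only on $u$. In each box, the $z$-directions span $\ker dG$.

Some box meets $A$ in positive measure. By Fubini's theorem, for a positive-measure set of $u$, the slice of $A$ at $u$ has positive measure. The function $F(u,\cdot)$ is constant on that slice, and hence constant by (F1). Thus $\partial F/\partial z$ vanishes on a set of positive measure, and so on the whole box. Any ball inside this chart serves as $U$. ∎

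### 3.3 Counting Independent Exponentials

Keep the arms fixed. For $j\ne a_t$, write (1) as
$$\rho_{t,j}=e^{-\eta_t(L_{t-1,j}-L_{t-1,a_t})},\qquad x_t=\frac{y_t}{p_{t,a_t}}=y_t\Bigl(1+\sum_{j\ne a_t}\rho_{t,j}\Bigr),\qquad L_t=L_{t-1}+x_t\mathbf e_{a_t}. \tag{5}$$
These functions are analytic on $\mathbb R^T$, and $\rho_{t,j}$ depends only on $y_1,\dots,y_{t-1}$. Therefore $y\mapsto x$ is a triangular analytic change of coordinates on $\mathbb R^T$. In the new coordinates, $L_{t,i}=\sum_{s\le t:\,a_s=i}x_s$, and each $\rho_{t,j}$ is the exponential of a linear form.

**Proposition 3.4.** *The field generated over $\mathbb R$ by all $y_t$ and $\rho_{t,j}$ has transcendence degree at least $T+\sum_{t\le T}r_t$.*

*Proof.* The field contains $x_1,\dots,x_T$. If some of the forms $\ln\rho_{t,j}$ are linearly independent over $\mathbb Q$, then distinct monomials in the corresponding $\rho_{t,j}$ are exponentials of distinct forms. By (F2), these $\rho_{t,j}$ and the $x_s$ are algebraically independent. It therefore suffices to show that the forms span a $\mathbb Q$-space of dimension at least $\sum_tr_t$.

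This space is $\sum_t\eta_tV_t$, where $V_t$ is the $\mathbb Q$-span of the forms $L_{t-1,i}-L_{t-1,j}$. Group the rounds by the squarefree part of $\tau(t)$. Two rates have a rational ratio exactly when their rounds are in the same group. Forms in $V_t$ have rational coefficients, so (F3), applied to the coefficient of each $x_s$, shows that the sum over groups is direct. The dimension is thus the sum over groups $C$ of $\dim\sum_{t\in C}V_t$.

Add the spaces $V_t$ of one group in order of time. Setting $x_s=0$ for all $s<\pi(t)$ annihilates the spaces added before $V_t$. It sends the $K$ forms $L_{t-1,i}$ to forms with disjoint supports, of which $n=\#\{a_s:\pi(t)\le s<t\}$ are nonzero. Their differences span a space of dimension $\min\{n,K-1\}=r_t$. Hence adding $V_t$ raises the dimension by at least $r_t$. ∎

### 3.4 Skipped Exponentials Cost Memory

Let $U\subseteq O$ be an open ball. We work in the field of fractions of the analytic functions on $U$, with derivations $\partial_s=\partial/\partial y_s$. An element annihilated by every $\partial_s$ is a real constant. By (F1), restricting the functions (5) to $U$ preserves their algebraic relations and creates no new ones.

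Let $E_0$ be generated over $\mathbb R$ by $y$ and all values of the straight-line program. The chain rule shows inductively that $E_0$ is closed under every $\partial_s$. Only $\exp$ and $\ln$ can raise the transcendence degree, so
$$\operatorname{trdeg}E_0\le T+N_T.$$

Let $E_t=E_{t-1}(\rho_{t,j}:j\ne a_t)$. This field contains the coordinates of $L_t$ and is also closed under every $\partial_s$. Call round $t$ *skipped* if some $\rho_{t,j}$ is transcendental over $E_{t-1}$. If $m$ rounds are skipped, then $\operatorname{trdeg}E_T\le T+N_T+(K-1)m$. Proposition 3.4 gives
$$N_T+(K-1)m\ge\sum_{t\le T}r_t. \tag{6}$$

It remains to bound $m$. The idea is that a skipped exponential can be rescaled infinitesimally without changing any value that the machine computed.

**Proposition 3.5.** *For each skipped round $t$, there is a derivation $D_t$ of $E_T$ that vanishes on $E_{t-1}$, commutes with every $\partial_s$, and satisfies*
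$$D_tL_T=\sum_{s=t}^Ty_s\,g_{t,s}\,\mathbf e_{a_s},\qquad\text{where } g_{t,s}=D_t(1/p_{s,a_s}).$$
*Each $g_{t,s}$ extends to an analytic function on $\mathbb R^T$ that depends only on $y_1,\dots,y_{s-1}$. Moreover, $g_{t,t}\ne0$.*

*Proof.* Start with $D=0$ on $E_{t-1}$. Adjoin a transcendental $\rho_{t,j}$ and set $D\rho_{t,j}=\rho_{t,j}$. Then adjoin the remaining exponentials in order of time, extending $D$ by (F4). Whenever one of them is transcendental over the current field, set its $D$-derivative to zero.

We claim that after each step, adjoining $\rho=e^v$, the derivation $D$ still commutes with every $\partial_s$, and $D\rho/\rho-Dv$ is a real constant. To obtain this in the transcendental steps, we specify the last rule precisely: the quantity set to zero is the relative derivative $D\rho/\rho-Dv$. That is, we take $D\rho=\rho\,Dv$.

To prove the claim, write $D\rho=\rho(Dv+\delta)$. The element $v$ lies in the previous field, where $D$ and $\partial_s$ commute. Since $\partial_s\rho=\rho\,\partial_sv$, expanding gives
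$$\partial_sD\rho-D\partial_s\rho=\rho\,\partial_s\delta. \tag{7}$$
The commutator $\partial_sD-D\partial_s$ is a derivation that vanishes on the previous field. If $\rho$ is transcendental, we chose $\delta\in\{0,1\}$, so the commutator vanishes by (7). If $\rho$ is algebraic, the commutator vanishes by the uniqueness in (F4), and then (7) shows that $\delta$ is constant. This proves the claim.

Let $D_t$ be the resulting derivation, and let $\delta_{s,j}\in\mathbb R$ be the constant attached to $\rho_{s,j}$. We have $D_tL_{t-1}=0$. For $s\ge t$, equation (5) gives
$$g_{t,s}=\sum_{j\ne a_s}\rho_{s,j}\bigl(\delta_{s,j}-\eta_s(D_tL_{s-1,j}-D_tL_{s-1,a_s})\bigr),\qquad D_tL_s=D_tL_{s-1}+y_sg_{t,s}\mathbf e_{a_s}.$$
The formula for $D_tL_T$ and the stated form of $g_{t,s}$ follow by induction on $s$.

Finally, $g_{t,t}=\sum_j\delta_{t,j}\rho_{t,j}$, and one coefficient equals $1$. If two of these exponentials coincide, so do their coefficients, because $\delta_{t,j}=D_t\rho_{t,j}/\rho_{t,j}$. Hence $g_{t,t}\neq0$ by (F2). ∎

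**Proposition 3.6.** *If $\ker dG\subseteq\ker dF$ throughout $U$, then $m\le S_T$.*

*Proof.* Let $t_1<\dots<t_m$ be the skipped rounds. For each $c$, choose an arm $j_c\ne a_{t_c}$ and put
$$f_c=D_{t_c}\bigl(L_{T,a_{t_c}}-L_{T,j_c}\bigr).$$
By Proposition 3.5, $f_c$ is analytic on $\mathbb R^T$. It equals $y_{t_c}g_{t_c,t_c}$ plus analytic multiples of the variables $y_s$ with $s>t_c$. On the subspace $H_c=\{y:y_s=0\text{ for all }s\ge t_c\}$, we therefore have
$$\partial_sf_c=0\quad(s<t_c),\qquad \partial_{t_c}f_c=g_{t_c,t_c}\not\equiv0.$$

Let $M$ be the $m\times m$ matrix with entries $M_{cb}=\partial_{t_b}f_c$. Let $\Delta_c$ be its leading principal minor of order $c$, with $\Delta_0=1$. Expanding along the last row gives $\Delta_c=g_{t_c,t_c}\Delta_{c-1}$ on $H_c$. Since $H_{c-1}\subseteq H_c$, and a product of nonzero analytic functions is nonzero, induction shows that $\Delta_c$ is not identically zero on $H_c$. Thus $\det M$ is a nonzero analytic function on $\mathbb R^T$, and by (F1) it is nonzero on $U$.

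Suppose $m>S_T$. The $S_T\times m$ matrix $(\partial_{t_b}G_k)_{k,b}$ has entries in $E_0$, so its kernel contains a nonzero $\xi\in E_0^m$. Put $X=\sum_b\xi_b\partial_{t_b}$. Then $XG=0$. By hypothesis, $XF=0$ wherever the denominators of $\xi$ are nonzero, and hence as an identity in the field.

Each $D_{t_c}$ annihilates $\xi$ and commutes with the partial derivatives, so it commutes with $X$. Applying it to the appropriate coordinate of $XF=0$ gives $Xf_c=0$. Thus $M\xi=0$, contradicting $\det M\ne0$. ∎

### 3.5 Proof of Theorem 3.1

*Proof.* Fix the random numbers and a trace. If $A$ has positive measure, then Proposition 3.3, Proposition 3.6 and (6) show that the trace satisfies (4). So every trace violating (4) has a null set $A$.

For the fixed arms of such a trace, the vector $(\ell_{t,a_t})_{t\le T}$ has a density, and so it lies in $A$ with probability zero. Sum over the countably many traces and integrate over the random numbers. We conclude that (4) holds almost surely on $\mathcal G$.

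For fixed losses, $\mathcal G$ is an event about the arm sequence. By Proposition 3.2, it has probability at least $1-\varepsilon$ under the simulator. This proves part 1.

For part 2, $N_T+(K-1)S_T\ge\mathbb I[\mathcal G]\sum_{t\in I}r_t$ almost surely. For fixed losses, the right side is a function of the arms with values in $[0,(K-1)|I|]$. Its expectations under the simulator and under EXP3 thus differ by at most $\varepsilon(K-1)|I|$.

For part 3, redefine $A$ as the set of $y$ that produce the given trace and correct outputs. If $A$ has positive measure, take a ball $U\subseteq O$ that meets it in positive measure. By (F1), the outputs are correct throughout $U$, so $1/p_{t,a_t}\in E_0$ for every $t$. A skipped round would then have $g_{t,t}=0$, contrary to Proposition 3.5. Hence $m=0$ in (6), and we conclude as before. ∎

## 4 Trade-offs between Time, Memory, and Delay

### 4.1 How Short the Delay Can Be

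**Corollary 4.1.** *For delay $B$, every $\varepsilon$-simulator satisfies*
$$\mathbb E[N_T+(K-1)S_T]\ge(1-\varepsilon)\frac{(K-1)T}{2B}-K-\frac{K^2}B$$
*in every environment meeting the assumption of Section 3.*

*Proof.* Let $I$ consist of the rounds $(k-1)B+1$ with $k\le n=\lceil T/B\rceil$ squarefree. Then $|I|\ge n(1-\sum_{q\text{ prime}}q^{-2})\ge n/2$, and $\pi(t)=1$ for $t\in I$.

Under EXP3, an arm that has never been played has maximal weight, so its probability is at least $1/K$. The expected number of such arms before round $t$ is therefore at most $Ke^{-(t-1)/K}$. This gives $\mathbb E_{\rm EXP3}[r_t]\ge K-1-Ke^{-(t-1)/K}$ for $t\in I$. Now apply Theorem 3.1(2) and $\sum_{k\ge0}e^{-kB/K}\le1+K/B$. ∎

For fixed $\varepsilon<1$ and $\mathbb E S_T=o(T)$, the expected amortized time is therefore $\Omega(K/B)$. Constant time requires $B=\Omega(K)$. For standard anytime EXP3 with $O(K)$ memory, the bound takes effect after only $O(K)$ rounds.

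### 4.2 The Exact Constant

**Corollary 4.2.** *For delay $1$, let the losses $\ell_{t,i}$ be independent and uniform on $[0,1/(2eKt^2)]$. Every $\varepsilon$-simulator satisfies, for all $T$,*
$$\mathbb E[N_T+(K-1)S_T]\ge(1-\varepsilon)(K-1)T-18K^3.$$

*Proof.* We have $\eta_t\le1$. If $L_{t-1}\in[0,1]^K$, then every $p_{t,i}\ge1/(eK)$, and so $x_t\le1/(2t^2)$. Since $\sum_t1/(2t^2)<1$, induction gives $p_{t,i}\ge1/(eK)$ in all rounds.

Write $t=dq^2$ with $d$ squarefree. If $q=1$, then $t-\pi(t)=t-1$. Otherwise $t-\pi(t)=d(2q-1)\ge\sqrt t$. In both cases the window defining $r_t$ has at least $\sqrt t-1$ rounds, so
$$\mathbb E_{\rm EXP3}[r_t]\ge K-1-Ke^{-(\sqrt t-1)/(eK)}.$$
The subtracted exponential terms sum to at most
$$Ke^{1/(eK)}\int_0^\infty e^{-\sqrt s/(eK)}\,ds=2e^{2+1/(eK)}K^3\le18K^3.$$
Apply Theorem 3.1(2) with $I=\{1,\dots,T\}$. ∎

Every point of this trade-off is attained, using lazy evaluation as in the series method [15].

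**Proposition 4.3.** *For every integer $s\ge0$, anytime EXP3 has an exact simulator with $S_T\le s+O(K)$ and $N_T\le(K-1)\max\{T-s,0\}+1$ for all $T$.*

*Proof.* Compute $\ln K$ once. Keep the last $s$ observations in a queue, each packed into one word as $a_t+\ell_{t,a_t}/2$. Also keep the exact vector $L$ from just before the oldest queued round. When an observation leaves the queue, advance this vector by (5), using $K-1$ exponentials.

To choose an arm, draw a uniform number $z$. For $n=1,2,\dots$, replay the queue in interval arithmetic, using the enclosure $(1+v/n)^n\le e^v\le(1-v/n)^{-n}$. Abandon a pass if some endpoint has $|v|\ge n$. The resulting intervals converge to the partial sums of $p_t$. Almost surely $z$ equals none of these sums, so some pass determines the arm. The passes use $O(K)$ working words and no calls to $\exp$ or $\ln$. ∎

This simulator saves exponentials at the expense of much arithmetic. It shows that the memory term in (4) is necessary, but it is not a fast algorithm.

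## 5 Worst-Case Constant-Time EXP3

We now match Corollary 4.1. We use bins of equal mass as in Walker's alias method [16], together with the periodic reconstruction and double buffering of [1]. In place of rejection sampling, we repair the table after every update.

### 5.1 Proposed Method: A Repairable Alias Table

The difficulty is that repeated repairs could break an arm's weight into many tiny pieces. We prevent this by only ever cutting mass that has not been touched before.

Let $w_1,\dots,w_K>0$ have total $W_0$, and put $u=W_0/(3K)$. Represent $w_i$ by a stack of *chunks*: $\lfloor w_i/u\rfloor$ chunks of mass $u$, with the remainder as one more chunk on top. Each chunk consists of one or two *pieces*, labeled with its arm. The pieces are kept in the following places.

- The *pool* is an array of untouched chunks of mass $u$.
- For $k=1,2$, the array $\mathcal B_k$ holds *bins*. Each bin has three pieces of total mass $ku$.
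- The *carry* is a single piece, initially a dummy of mass zero.

Pieces of mass zero are allowed. Pointers link each chunk to its pieces and each piece to its location. An array entry is deleted by moving the last entry into its position.

**Insertion.** To insert a piece of mass $r\le u$ when the carry has mass $c\le u$:

1. Set $k=1$ if $c+r\le u$, and $k=2$ otherwise.
2. Take a chunk from the pool and cut it into masses $ku-c-r$ and $c+r-(k-1)u$. Both lie in $[0,u]$.
3. Append to $\mathcal B_k$ a bin holding the old carry, the inserted piece, and the first part. The second part becomes the carry.

**Construction.** Put all chunks of mass $u$ in the pool, and then insert the $K$ remainders.

**Decrement.** To lower $w_i$ by $d<w_i$:

1. Mark chunks from the top of stack $i$ until their total mass is at least $d$.
2. Move each marked chunk that is in the pool to a work list. Delete each bin that holds a piece of a marked chunk, and move its three pieces to the list. The carry stays in place.
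3. Remove mass $d$ from the marked chunks, starting at the top, and pop the emptied chunks from the stack.
4. Insert every piece on the list.

**Sampling.** Lay the pool, $\mathcal B_1$, $\mathcal B_2$ and the carry end to end, and draw a uniform point of the resulting interval. Three comparisons locate its region. A division and a floor locate its array entry, and at most two more comparisons locate its piece. Return the label of that piece.

### 5.2 Analysis

**Proposition 5.1.** *The table takes $O(K)$ construction time and $O(K)$ space. It supports up to $K/60$ decrements of size at most $3W_0/K$, and any number of exact samples from the current weights. Each operation takes $O(1)$ worst-case time, and each sample uses one random number.*

*Proof.* The pieces labeled $i$ always have total mass $w_i$, so sampling is exact. Only chunks in the pool are cut, and no chunk returns to the pool. Hence every chunk has at most two pieces, and only $O(K)$ pieces are ever created.

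The pool initially receives $\sum_i\lfloor w_i/u\rfloor\ge2K$ chunks, so at least $K$ remain after construction. In each stack, every chunk below the top has mass $u$. A decrement has $d\le9u$ and thus marks at most ten chunks.

A marked chunk in the pool costs the pool two chunks: itself and one for its insertion. Any other marked chunk causes at most six insertions. A decrement therefore takes $O(1)$ time and consumes at most $60$ pool chunks. So the pool lasts for $K/60$ decrements. ∎

The table for the next block must be prepared at the next rate, while arms are still drawn at the current rate. The following bound extends the total-weight estimate of [1] to this situation.

**Proposition 5.2.** *Let $0<\eta'\le\eta_t\le1/K$ and $\theta=\eta'/\eta_t\ge1-1/\ln K$. Let $w_i'=\exp(-\eta'L_{t-1,i})$ have total $W'$. The update of round $t$ lowers $w'_{a_t}$ by at most $eW'/K$.*

*Proof.* Write $p=p_{t,a_t}$. Since $0<\theta\le1$, we have $w'_{a_t}/W'=p^\theta/\sum_jp_{t,j}^\theta\le p^\theta$. The fraction of $w'_{a_t}$ that is removed is
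$$1-e^{-\eta'\ell_{t,a_t}/p}\le\min\{1,1/(Kp)\}\le(Kp)^{-\theta}.$$
The product of the two bounds is $K^{-\theta}\le e/K$. ∎

**Theorem 5.3.** *Suppose the rates are positive, non-increasing, and constant on consecutive blocks of $B$ rounds. Suppose also that each is computable in $O(1)$ time, that $\eta_1\le1/K$, and that $\eta_{t+1}\ge(1-1/\ln K)\eta_t$. After $O(K)$ initialization, EXP3 and its IPW estimates can be computed exactly in $O(1+K/B)$ worst-case time per round, with $O(K)$ memory and one random number per round.*

*Proof.* For $K<120$, use the naive implementation. Otherwise let $h=\min\{B,\lfloor K/120\rfloor\}$. Divide each block as evenly as possible into $\lceil B/h\rceil$ *epochs*. Their lengths lie between $h/3$ and $h$.

During an epoch, an active table holds the weights at the current rate. It supplies $a_t$ and $p_{t,a_t}$, and receives one decrement per round.

A background process keeps its own copy of $L$, which is current at the start of the epoch. From this copy it builds a table at the next epoch's rate. It then applies the current epoch's updates, in order, to both the copy and the new table.

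For some constant $C$, construction takes at most $CK$ steps and each update takes at most $C$. Give the process $C(1+3K/h)$ steps at the end of each round. Once it catches up, it stays caught up for the rest of the epoch. Its budget over an epoch of $n\ge h/3$ rounds is at least $Cn+CK$, so it catches up by the end. We then exchange the two tables.

Each table receives at most $2h\le K/60$ decrements. By Proposition 5.2, each is at most $e/K$ times the table's current total, and hence at most $3W_0/K$. Proposition 5.1 therefore applies. The time per round is $O(1+K/h)=O(1+K/B)$. ∎

### 5.3 Consequences for Fixed and Unknown Horizons

For a known horizon $T\ge2K\ln K$, the rate $\eta=\sqrt{2\ln K/(KT)}$ is at most $1/K$. Theorem 5.3 with $B=K$ gives $O(1)$ worst-case time.

For delay $B\le K$, once $\tau(t)\ge K\ln K$ we have
$$\eta_t\le\frac1K,\qquad\frac{\eta_{t+1}}{\eta_t}\ge\frac{\tau(t)}{\tau(t)+B}\ge1-\frac1{\ln K}.$$
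Run the naive implementation until the first such block, and initialize the tables there. All later rounds take $O(K/B)$ worst-case time, matching Corollary 4.1. Capping the rate removes the initial phase.

**Corollary 5.4.** *Let $\tau(t)=K\lceil t/K\rceil$ and $\eta_t=\min\{1/K,\sqrt{\ln K/(K\tau(t))}\}$. After $O(K)$ initialization, EXP3 runs in $O(1)$ worst-case time with one random number in every round. For every $T$, it satisfies $\bar R_T\le2\sqrt{KT\ln K}$.*

*Proof.* The cap replaces $\tau(t)$ by $\max\{\tau(t),K\ln K\}$. The preceding inequalities then hold from round $1$, and Theorem 5.3 applies.

If $T\le4K\ln K$, then $\bar R_T\le T\le2\sqrt{KT\ln K}$. Otherwise $T>K$ and $\eta_T$ is not capped. In that case
$$\sqrt{\tau(T)}\le\sqrt{T+K}\le\sqrt T+\frac{\sqrt K}2,\qquad\sum_{t\le T}\frac1{\sqrt{\tau(t)}}\le\sqrt K+\int_K^T\frac{ds}{\sqrt s}=2\sqrt T-\sqrt K.$$
Substituting into (2) gives
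$$\bar R_T\le\sqrt{K\ln K}\Bigl(\sqrt T+\frac{\sqrt K}2+\sqrt T-\frac{\sqrt K}2\Bigr)=2\sqrt{KT\ln K}.\qquad∎$$

## 6 Conclusion

With memory sublinear in the horizon, EXP3 with delay $B\le K$ has time complexity $\Theta(K/B)$ per round. The standard anytime algorithm therefore cannot be accelerated, while the delayed algorithm of Sato and Ito can be run in constant worst-case time. The lower bound concerns reproducing EXP3 on real-valued losses, and it does not address losses from a finite set. We also leave open whether a simulator that uses $\Omega(T)$ memory and never computes the IPW estimates can run in $o(K)$ time per round.
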